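\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tp}{top}

\title{The Largest Number and the Limit Shape of Optimal Strategies in Number Guessing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
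This paper asks how large a number an optimal player ever names in a zero-sum game in which two players choose nonnegative numbers and the payoff depends on their difference. We bound this number by $2\pi$ times the square root of the normalized first moment of the reward for overbidding. For symmetric games the constant is $\sqrt2\,\pi$. Both constants are optimal for games on closed subsets of the half-line. We then add a high and narrow fair bonus for overbidding to an arbitrary nonconstant nondecreasing payoff. All optimal strategies converge to a limit that does not depend on the shape of the bonus. The limit solves a Dirichlet problem on an interval of critical length, the largest number played converges to this length, and the limits for the two players are mirror images. Logarithmic payoffs lead to a sine law, and linear payoffs lead to a parabolic law.
\end{abstract}

\section{Introduction}\label{s1}

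This paper describes optimal strategies in the number guessing game of Feinberg, Kasyanov, and Zgurovsky \cite[Section 4]{FKZ}. Players I and II name numbers $a,b\ge0$, and Player I pays $\varphi(a-b)$. By \cite[Proposition 4.2(c)]{FKZ}, a solution exists if $\varphi$ is continuous, $\varphi(\pm\infty)=\pm\infty$, and $\varphi$ differs from an increasing function by a bounded one. The function
\begin{equation}\label{logex}
\varphi(s)=\sgn(s)\ln(1+|s|)+\sin s+\sin(\sqrt2\,s)
\end{equation}
is given there to show that in such a game no number need be dominated by another. This raises two questions. How large are the numbers that optimal players actually use? How are these numbers distributed?

Overbidding by a wide margin is punished in these games, so positive numbers are attractive only if overbidding by a narrow margin is rewarded. Theorem~\ref{T1} bounds the largest number played in terms of the first moment of this reward, with the best possible constant.

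Theorem~\ref{T2} answers the second question when the reward is high and narrow. If the payoff is a nondecreasing function $\psi$, then it is optimal for both players to name $0$. We replace $\psi(s)$ with $\psi(s)-\eps^{-2}g(s/\eps)$, where the bonus $g$ is fair and has unit first moment. As $\eps\to0$, the optimal strategies of Player I converge to the probability density $f$ that is positive exactly on an interval $(0,R)$ and satisfies
\begin{equation}\label{bvp}
-f''(x)=\int_\R f(x+s)\,d\psi(s),\quad 0<x<R,\qquad f(0)=f(R)=0.
\end{equation}
This problem determines both $f$ and $R$, and it does not involve $g$. The optimal strategies of Player II converge to $f(R-x)$, although neither $\psi$ nor $g$ is assumed to have any symmetry.

The proof of Theorem~\ref{T1} compares what the players gain when their numbers fall on opposite sides of a threshold. The main difficulty is to find one threshold that controls overbids of all sizes at once. The resulting inequality, Lemma~\ref{key}, also prevents small masses from staying to the right of $R$ in Theorem~\ref{T2}.

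Section~\ref{s2} fixes the terminology. Section~\ref{s3} states the two theorems and compares them with earlier work. Section~\ref{s4} contains the extremal games and explicit limit laws, including the law for \eqref{logex}. The longer proofs are collected in Section~\ref{s5}.

\section{Definitions and Preliminary Results}\label{s2}

Let $\R_+=[0,\infty)$ and $\Z_+=\{0,1,\ldots\}$. For a probability measure $m$ on $\R_+$, let $\tp(m)\le\infty$ be the supremum of its support. Let $\HH$ be the set of nonincreasing functions $h:(0,\infty)\to\R_+$ with a finite first moment
\[
M(h):=\int_0^\infty s\,h(s)\,ds.
\]

\begin{definition}
A \emph{number guessing game} is a triplet $\{\A,\B,\varphi\}$, where
\begin{itemize}
\item[(i)] the decision sets $\A,\B\subset\R_+$ are nonempty and closed, and $0\in\A\cup\B$;
\item[(ii)] $\varphi:\R\to\R$ is continuous, bounded below on $[0,\infty)$, and bounded above on $(-\infty,0]$.
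\end{itemize}
Player I chooses $a\in\A$, Player II chooses $b\in\B$, and Player I pays $c(a,b)=\varphi(a-b)$. The game is \emph{symmetric} if $\A=\B$ and $\varphi$ is odd.
\end{definition}

The condition $0\in\A\cup\B$ can always be achieved by a common translation. Strategies are probability measures $\mu$ on $\A$ and $\nu$ on $\B$. As in \cite{FKZ}, put
\[
\hat c^\sharp(\mu)=\sup_{b\in\B}\int c(a,b)\,\mu(da),\qquad
\hat c^\flat(\nu)=\inf_{a\in\A}\int c(a,b)\,\nu(db),
\]
and call a strategy \emph{sensible} if the expected payoff is defined against every strategy of the opponent. By (ii), compactly supported strategies are sensible. For sensible strategies, $\hat c^\flat(\nu)\le\hat c^\sharp(\mu)$.

A \emph{solution} is a pair of sensible strategies with $\hat c^\sharp(\mu)=\hat c^\flat(\nu)$. This common number is the \emph{value} $v\in\R$, and $\mu$ and $\nu$ are called \emph{optimal}. Exchanging the players replaces $\varphi(s)$ with $-\varphi(-s)$. In a symmetric game with a solution, $v=0$ and the players have the same optimal strategies.

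\begin{definition}
Let $\psi:\R\to\R$ be nondecreasing. A \emph{critical pair} $(R,f)$ for $\psi$ consists of a number $R>0$ and a continuous probability density $f$ on $\R$ such that $\{f>0\}=(0,R)$, $f\in C^2(0,R)$, and \eqref{bvp} holds.
\end{definition}

\begin{lemma}\label{uniq}
There is at most one critical pair for $\psi$.
\end{lemma}
\begin{proof}
Let $(R_1,f_1)$ and $(R_2,f_2)$ be critical pairs with $R_1\le R_2$. The right side of \eqref{bvp} is nonnegative and bounded, so $f_i$ is concave and Lipschitz on $[0,R_i]$. A nonzero nonnegative continuous concave function on $[0,R_1]$ dominates a positive multiple of $\min\{x,R_1-x\}$, and hence of $f_1$. So there is a largest $t>0$ with $w:=f_2-tf_1\ge0$ on $\R$. By \eqref{bvp}, $w$ is concave on $[0,R_1]$, and the maximality of $t$ forces $w=0$ there. Thus $f_2(R_1)=0$, $R_2=R_1$, and $t=1$.
\end{proof}

\section{Main Results and Discussion}\label{s3}

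In the first theorem, $\lambda$ is a penalty for naming the larger number, and $h(s)$ bounds the reward that offsets this penalty when the margin is $s$.

\begin{theorem}[The largest number played]\label{T1}
Consider a game $\{\A,\B,\varphi\}$.
\begin{itemize}
\item[(a)] Suppose that the game has a solution, and that $\lambda>0$ and $h\in\HH$ satisfy
\begin{equation}\label{env}
\sgn(a-b)\,\bigl(c(a,b)-v\bigr)\ge\lambda-h(|a-b|),\qquad a\in\A,\ b\in\B,\ a\ne b.
\end{equation}
Then every optimal strategy $m$ of either player satisfies
\begin{equation}\label{bound}
\tp(m)\le2\pi\sqrt{M(h)/\lambda}.
\end{equation}
If the game is symmetric, then $2\pi$ can be replaced with $\sqrt2\,\pi$.
\item[(b)] Neither constant in (a) can be decreased.
\item[(c)] Suppose that there are compactly supported strategies $\mu_0,\nu_0$ with
\begin{equation}\label{gap}
\limsup_{s\to-\infty}\varphi(s)<\hat c^\flat(\nu_0),\qquad
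\hat c^\sharp(\mu_0)<\liminf_{s\to+\infty}\varphi(s).
\end{equation}
Then the game has a solution, and \eqref{env} holds for some $\lambda>0$ and $h\in\HH$.
\end{itemize}
\end{theorem}

Theorem~\ref{T1} is proved in Section~\ref{s5}. Part (c) is a simple consequence of (a). Condition \eqref{gap} holds whenever $\varphi(\pm\infty)=\pm\infty$. Hence in all the games of \cite[Proposition 4.2(c)]{FKZ} the optimal strategies are supported in a bounded interval, and the decomposition of $\varphi$ assumed there is not needed.

The second theorem uses the following two assumptions.

\begin{assumption}[Fair bonus]\label{Ag}
The function $g:\R\to\R$ is continuous, $sg(s)\ge0$ for all $s$, and there is $h\in\HH$ with $|g(s)|\le h(|s|)$ for $s\neq0$. In addition,
\[
\int_\R g(s)\,ds=0,\qquad\int_\R sg(s)\,ds=1.
\]
\end{assumption}

The first equality says that the two players are offered the same total bonus. It holds if $g$ is odd. The second equality is a normalization.

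\begin{assumption}[Asymptotically monotone payoffs]\label{Apsi}
The functions $\psi_n:\R\to\R$ are continuous, and $\psi_n(s)\le\psi_n(t)+\delta_n$ for all $s\le t$, where $\delta_n\to0$. They converge almost everywhere to a nonconstant nondecreasing function $\psi:\R\to\R$.
\end{assumption}

For a continuous $\psi$ one can take $\psi_n=\psi$. The extra generality allows discontinuous limits and payoffs such as \eqref{logex}.

\begin{theorem}[The limit shape of optimal strategies]\label{T2}
Every nonconstant nondecreasing function $\psi:\R\to\R$ has exactly one critical pair $(R,f)$. Let Assumptions~\ref{Ag} and \ref{Apsi} hold, let $0<\eps_n\to0$, and put
\[
\varphi_n(s)=\psi_n(s)-\eps_n^{-2}g(s/\eps_n).
\]
For all large $n$ the game $\{\R_+,\R_+,\varphi_n\}$ has a solution. For every choice of solutions $(\mu_n,\nu_n)$:
\begin{itemize}
\item[(i)] $\mu_n\to f(x)\,dx$ and $\nu_n\to f(R-x)\,dx$ weakly;
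\item[(ii)] $\tp(\mu_n)\to R$ and $\tp(\nu_n)\to R$;
\item[(iii)] the values $v_n$ converge to $\iint\psi(a-b)f(a)f(b)\,da\,db$.
\end{itemize}
\end{theorem}

Theorem~\ref{T2} is proved in Section~\ref{s5}. By rescaling, it describes a fixed game to which a large multiple of a fixed bonus is added.

\begin{corollary}[High stakes]\label{C1}
Let $\varphi$ be continuous. Suppose that either $\varphi$ is nondecreasing and $\varphi(+\infty)>0$, or $\varphi$ is a nondecreasing function plus a bounded one and $\varphi(+\infty)=+\infty$. Suppose also that, for $s\ne0$,
\[
\varphi(Ls)/\varphi(L)\to\psi(s)\qquad\text{as }L\to\infty,
\]
where $\psi:\R\to\R$ is nondecreasing and nonconstant. Let $g$ satisfy Assumption~\ref{Ag}, and let $L_\kappa$ be the largest root of $L^2\varphi(L)=\kappa$. Then the game $\{\R_+,\R_+,\varphi-\kappa g\}$ has a solution for large $\kappa$. For any optimal strategies, as $\kappa\to\infty$, the laws of $a/L_\kappa$ and $b/L_\kappa$ converge weakly to $f(x)\,dx$ and $f(R-x)\,dx$, and the largest number played by each player is $(R+o(1))L_\kappa$.
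\end{corollary}
\begin{proof}
We have $L=L_\kappa\to\infty$ and
\[
\frac{\varphi(Ls)-\kappa g(Ls)}{\varphi(L)}=\frac{\varphi(Ls)}{\varphi(L)}-L^2g(Ls).
\]
Apply Theorem~\ref{T2} with $\eps=1/L$ along an arbitrary sequence $\kappa\to\infty$.
\end{proof}

The closest earlier work known to us concerns the integer game of Mendelsohn \cite{Men}. In that game the smaller number wins $1$, unless it is smaller by exactly one, in which case it loses $w$. Evans and Wallach \cite{EW} found its optimal strategies by computing Pfaffians. The symmetric extremal example for Theorem~\ref{T1} belongs to this family. Silverman's games \cite{HL} are another explicitly solved class with step payoffs. These solutions rely on the particular form of the payoff, whereas the games considered here need have neither unique nor explicit solutions. The results of \cite{FKZ} and the recent determinacy theorems for win-lose games \cite{Hol} and one-sidedly unbounded Blackwell games \cite{AG} address existence. They do not give support bounds or limit laws of the above kind.

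The idea that the support of an optimal strategy is the interval on which a positive operator has principal eigenvalue one comes from the theory of games of timing, due to Shiffman \cite{Shi} and Karlin \cite{Kar}. There the payoff is monotone on each side of the diagonal, which fails for $\varphi_n$. For $\psi=\sgn$, problem \eqref{bvp} is the critical habitat problem of Skellam \cite{Ske}. For odd $\psi$, equations of this type describe stationary states of aggregation with quadratic diffusion \cite{BDF}.

\begin{remark}
The extremal games for Theorem~\ref{T1}(b) are played on sets of integers. We do not determine the best constant in \eqref{bound} for the subclass $\A=\B=\R_+$, but it is at least $\pi$. Indeed, take $\psi_n(s)=\max\{-1,\min\{1,ns\}\}$ and an odd $g$ whose majorant $h$ has $M(h)$ close to $1/2$. Then \eqref{env} holds for $\varphi_n$ with $\lambda=1$ and with majorants whose moments tend to $M(h)$. By Theorem~\ref{T2} and Example~\ref{sine}, $\tp(\mu_n)\to\pi/\sqrt2$.
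\end{remark}

\section{Extremal Games and Explicit Limit Laws}\label{s4}

Let $K\ge4$ be even, and let $\omega=\pi/K$. Put $z_n=\sin((n+1)\omega)$ for $0\le n\le K-2$, and $z_n=0$ for other integers $n$. For $\kappa>0$, let $\varphi$ be odd and linear between consecutive integers, with $\varphi(1)=1-\kappa$ and $\varphi(j)=1$ for $j\ge2$.

\begin{proposition}\label{P1}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\A=\B=\Z_+$ and $\kappa=1/(4\sin^2(\omega/2))$;
\item[(b)] $\A=2\Z_+$, $\B=2\Z_++1$, and $\kappa=1/(2\sin^2\omega)$.
\end{itemize}
Then $v=0$, and the normalized restrictions of $(z_n)$ to $\A$ and $\B$ form a solution.
\end{proposition}

The proof is in Section~\ref{s5}. In the next three examples $g$ is any fair bonus, and we use Corollary~\ref{C1}.

\begin{example}[The sine law]\label{sine}
For $\psi=\sgn$, equation \eqref{bvp} reads $-f''=2f$. Thus
\[
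R=\pi/\sqrt2,\qquad f(x)=2^{-1/2}\sin(\sqrt2\,x),\quad 0\le x\le R.
\]
The function \eqref{logex} has this $\psi$, with $L_\kappa\sim\sqrt{2\kappa/\ln\kappa}$. Hence the largest number played is asymptotic to $\pi\sqrt{\kappa/\ln\kappa}$.

The corollary also applies to integer games, because a finitely supported solution on $\Z_+$ remains a solution on $\R_+$ when the payoff is interpolated linearly. For Mendelsohn's game, $g(\pm1)=\pm1/2$ and $\kappa=2(w+1)$. This gives the sine law on an interval of length asymptotic to $\pi\sqrt w$.
\end{example}

\begin{example}[The parabolic law]
If $\varphi(s)-s$ is bounded, then $\psi(s)=s$ and $-f''=1$. Thus $f(x)=x(R-x)/2$ and $R^3=12$. The largest number played is asymptotic to $(12\kappa)^{1/3}$.
\end{example}

\begin{example}[Cubic payoffs]
Let $\varphi$ be a monic cubic polynomial, so that $\psi(s)=s^3$. By Lemma~\ref{uniq}, $f$ is symmetric about $r=R/2$. If $\sigma^2$ is its variance, then \eqref{bvp} gives
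\[
f(r+y)=\tfrac14(r^4-y^4)+\tfrac32\sigma^2(r^2-y^2),\qquad|y|\le r.
\]
Computing the mass and the variance, we get $\frac25r^5+2\sigma^2r^3=1$ and $\frac2{21}r^7+\frac25\sigma^2r^5=\sigma^2$. Hence $R^5=100\sqrt{21}-420$, and the largest number played is asymptotic to $R\kappa^{1/5}$.
\end{example}

\section{Proofs}\label{s5}

Subsection~\ref{s51} proves an inequality for probability measures. Subsection~\ref{s52} derives Theorem~\ref{T1} from it and from Proposition~\ref{P1}. Subsection~\ref{s53} proves Theorem~\ref{T2}.

\subsection{Proof of a Threshold Inequality}\label{s51}

For $h\in\HH$, a probability measure $m$ on $\R_+$, and $t\ge0$, put
\[
J_h(m,t)=\iint_{y\le t<x}h(x-y)\,m(dx)\,m(dy).
\]

\begin{lemma}\label{key}
Suppose that $m(\{0\})>0$ or $\int h\,dm\ge1$, and that
\begin{equation}\label{cut}
m([0,t])\,m((t,\infty))\le J_h(m,t)\qquad\text{for all }t\ge0.
\end{equation}
Then $\tp(m)\le\pi\sqrt{2M(h)}$.
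\end{lemma}

We compare $m$ with the sine law on $[0,\pi]$. Its quantile function is $\theta(u)=2\arcsin\sqrt u$, and $\theta'(u)=(u(1-u))^{-1/2}$. For $0<u<1$ put
\[
X_u(p)=\theta(u+p)-\theta(u),\quad 0\le p<1-u;\qquad
Y_u(q)=\theta(u)-\theta(u-q),\quad 0\le q<u.
\]
Two auxiliary lemmas are needed.

\begin{lemma}\label{rect}
If $0<u\le1/2$, $0<P<1-u$, and $0<Q<u$, then
\[
\frac1P\int_0^PX_u+\frac1Q\int_0^QY_u\ge\sqrt{\frac{PQ}{u(1-u)}}.
\]
\end{lemma}
\begin{proof}
Let $S$ be the left side multiplied by $\sqrt{u(1-u)}$, and let $\zeta=1/u-1/(1-u)\ge0$. For $-Q\le z\le P$,
\[
\sqrt{u(1-u)}\,\theta'(u+z)=\Bigl[\Bigl(1+\frac zu\Bigr)\Bigl(1-\frac z{1-u}\Bigr)\Bigr]^{-1/2}\ge(1+\zeta z)^{-1/2}.
\]
If $\zeta=0$, this gives $S\ge(P+Q)/2\ge\sqrt{PQ}$. Otherwise put $x=\sqrt{1+\zeta P}$, $y=\sqrt{1-\zeta Q}$, and $N=(1+x)(1+y)>2$. Integrating twice, we obtain
\[
\zeta S\ge\frac43\Bigl(\frac{x^3-1}{x^2-1}-\frac{1-y^3}{1-y^2}\Bigr)=\frac43(x-y)\Bigl(1-\frac1N\Bigr).
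\]
Let $\xi=x-1>0$ and $\eta=1-y\in(0,1)$. Since $\zeta^2PQ=N\xi\eta$, it suffices to show that
\[
Z:=\frac{(\xi+\eta)^2}{\xi\eta}\ge\Psi(N):=\frac{9N^3}{16(N-1)^2}.
\]
The function $\Psi$ decreases on $[2,3]$ and increases on $[3,\infty)$, with $\Psi(2)=9/2$, $\Psi(5/2)<4$, and $\Psi(4)=4$. There are three cases.

If $N\ge4$, then $\Psi(N)\le N$, and $Z\ge N$ because $(\xi+\eta)^2-N\xi\eta=(xy-1)^2$.

If $5/2\le N\le4$, then $Z\ge4\ge\Psi(N)$.

If $N<5/2$, then $\xi<\eta/2$, since otherwise $N\ge(2+\eta/2)(2-\eta)\ge5/2$. Therefore $Z>9/2\ge\Psi(N)$.
\end{proof}

\begin{lemma}\label{area}
Let $0<u<1$. Let $X:(0,1-u)\to\R_+$ and $Y:(0,u)\to\R_+$ be nondecreasing, and suppose that for all $p$ and $q$ in these intervals
\begin{equation}\label{major}
\int_0^pX\ge\int_0^pX_u,\qquad\int_0^qY\ge\int_0^qY_u.
\end{equation}
Then for each $r>0$ the set $D=\{(p,q):X(p)+Y(q)\le r\}$ has area at most $u(1-u)r^2$.
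\end{lemma}
\begin{proof}
Since $X_u=Y_{1-u}$, we may assume that $u\le1/2$. Then $Y_u$ is convex. With each point $(p,q)$ the set $D$ contains $(0,p]\times(0,q]$. So it suffices to bound the area of a staircase
\[
D'=\bigcup_{i=1}^n(0,p_i]\times(0,q_i]\subset D,\qquad p_1<\dots<p_n=:P,\quad q_1>\dots>q_n>0.
\]
Let $\gamma:[0,P]\to\R_+$ be the lower convex envelope of the points
\[
(0,q_1),\ (p_1,q_2),\ \ldots,\ (p_{n-1},q_n),\ (P,0).
\]
It is piecewise linear and strictly decreasing, and its graph over $(0,P)$ lies in $D'$. Its vertices are among the listed points. Hence, between consecutive vertices with abscissas $x<x'$, the height of $D'$ is at most $\gamma(x)$, while $\int_x^{x'}\gamma\ge\gamma(x)(x'-x)/2$. It follows that
\begin{equation}\label{PQ}
\operatorname{area}(D')\le PQ,\qquad\text{where }Q:=\frac2P\int_0^P\gamma\le q_1<u.
\end{equation}

The substitution $q=\gamma(p)$ turns $dp$ into a measure on $(0,q_1)$ whose density is a nonincreasing step function. Therefore \eqref{major} gives $\int_0^PY(\gamma(p))\,dp\ge\int_0^PY_u(\gamma(p))\,dp$.

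Next we use the single crossing argument of \cite{KN}. Let $\ell(p)=Q(1-p/P)$. The function $\gamma-\ell$ is convex, vanishes at $P$, and has integral zero. So for some $p^*$ it is nonnegative on $[0,p^*]$ and nonpositive on $[p^*,P]$. Since $Y_u$ is convex, $Y_u'(\ell(p))$ is nonincreasing in $p$, and
\[
\int_0^P\bigl(Y_u(\gamma)-Y_u(\ell)\bigr)\ge\int_0^PY_u'(\ell)(\gamma-\ell)\ge Y_u'(\ell(p^*))\int_0^P(\gamma-\ell)=0.
\]
Averaging the inequality $r\ge X(p)+Y(\gamma(p))$ over $(0,P)$ now yields
\[
r\ge\frac1P\int_0^PX_u+\frac1Q\int_0^QY_u.
\]
Lemma~\ref{rect} and \eqref{PQ} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
If a measure $\rho$ on $(0,\infty)$ satisfies $\rho((0,r])\le Cr^2$ for all $r$, then integration over the level sets of $h$ gives
\begin{equation}\label{layer}
\int h\,d\rho\le2CM(h).
\end{equation}

Suppose that the conclusion fails. After a change of the unit of length, $2M(h)<1$ and $\tp(m)>\pi+\tau$ for some $\tau>0$. Let $T:(0,1)\to\R_+$ be the quantile function of $m$. We choose the threshold by minimizing an integrated quantile function, as in the ironing method \cite{Mye}. The function
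\[
E(p)=\int_0^p(T-\tau-\theta)
\]
is continuous on $[0,1)$ and increasing near $1$. Let $u\in[0,1)$ be a point of minimum.

If $u=0$, then $pT(p)\ge\int_0^p\theta\ge\frac43p^{3/2}$ for all $p$. Thus $T(p)\ge\sqrt p$ and $m([0,r])\le r^2$. Hence $m(\{0\})=0$, and $\int h\,dm<1$ by \eqref{layer}. This contradicts the assumption.

If $u>0$, put $t=\tau+\theta(u)$, $X(p)=T(u+p)-t$, and $Y(q)=t-T(u-q)$. The inequalities $E(u+p)\ge E(u)$ and $E(u-q)\ge E(u)$ are exactly \eqref{major}. Since $X$ and $Y$ are nondecreasing, \eqref{major} implies that they are strictly positive. Therefore $m([0,t])=u$. By Lemma~\ref{area} and \eqref{layer},
\[
J_h(m,t)=\int_0^{1-u}\!\!\int_0^uh\bigl(X(p)+Y(q)\bigr)\,dq\,dp\le2M(h)\,u(1-u)<u(1-u).
\]
This contradicts \eqref{cut}.
\end{proof}

\subsection{Proofs of Proposition~\ref{P1} and Theorem~\ref{T1}}\label{s52}

\begin{proof}[Proof of Proposition~\ref{P1}]
Fix $j\in\Z_+$. In case (a) the sums below run over all $n$, and in case (b) over all $n\not\equiv j\pmod2$. Since $\varphi$ is odd, it suffices to show that
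\[
\sum_n\varphi(n-j)z_n=\sum_n\sgn(n-j)z_n-\kappa(z_{j+1}-z_{j-1})\le0.
\]
This is clear for $j\ge K$. Let $j\le K-1$. Use the identity $2\sin\alpha\sin x=\cos(x-\alpha)-\cos(x+\alpha)$, with $\alpha=\omega/2$ in case (a) and $\alpha=\omega$ in case (b). The sums telescope, and
\[
\sum_n\sgn(n-j)z_n=C\cos((j+1)\omega),
\]
where $C=\cot(\omega/2)$ in case (a) and $C=1/\sin\omega$ in case (b). In both cases $C=2\kappa\sin\omega$. Finally, $z_{j+1}-z_{j-1}\ge2\sin\omega\cos((j+1)\omega)$, with equality for $j\le K-2$.
\end{proof}

For $t\ge0$, let $S_t=\{(a,b):b\le t<a\text{ or }a\le t<b\}$. If $m=(\mu+\nu)/2$, then $\mu\otimes\nu+\nu\otimes\mu\le4\,m\otimes m$. Therefore
\begin{equation}\label{four}
\iint_{S_t}h(|a-b|)\,\mu(da)\,\nu(db)\le4J_h(m,t).
\end{equation}
If $\mu=\nu$, this holds with $2$ in place of $4$.

\begin{proof}[Proof of Theorem~\ref{T1}]
(a) Let $(\mu,\nu)$ be a solution, and put $m=(\mu+\nu)/2$. The payoff is bounded below on $\{b\le t\}$ and bounded above on $\{a\le t\}$. By optimality and Fubini's theorem,
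\[
\iint_{b\le t}(c-v)\,d\mu\,d\nu\le0\le\iint_{a\le t}(c-v)\,d\mu\,d\nu,
\]
and both integrals are finite. Cancelling the integral over $[0,t]^2$ gives
\[
\iint_{S_t}\sgn(a-b)(c-v)\,d\mu\,d\nu\le0.
\]
By \eqref{env} and \eqref{four}, $\lambda\,(\mu\otimes\nu)(S_t)\le4J_h(m,t)$. Also,
\[
(\mu\otimes\nu)(S_t)=2m([0,t])\,m((t,\infty))+\tfrac12\bigl(\mu([0,t])-\nu([0,t])\bigr)^2.
\]
Thus \eqref{cut} holds with $2h/\lambda$ in place of $h$.

Suppose that $m(\{0\})=0$. Exchanging the players if necessary, we may assume that $0\in\B$. Then
\[
0\ge\int\bigl(c(a,0)-v\bigr)\,\mu(da)\ge\lambda-\int h\,d\mu,
\]
so $\int(2h/\lambda)\,dm\ge1$. Lemma~\ref{key} now gives \eqref{bound} for both $\mu$ and $\nu$. In a symmetric game we take $\mu=\nu=m$, and the same argument works with $h/\lambda$ in place of $2h/\lambda$.

(b) The games of Proposition~\ref{P1} satisfy \eqref{env} with $\lambda=1$ and $h=\kappa\mathbf 1_{(0,1]}$, so $M(h)=\kappa/2$. In both games Player I has an optimal strategy with largest number $K-2$. The bound from (a) equals $\pi/(2\sin(\omega/2))$ for the symmetric game and $\pi/\sin\omega$ for the other game. Both quantities are $K+o(1)$ as $K\to\infty$.

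(c) For large $N$, restrict both players to $[0,N]$. This compact continuous game has a solution $(\mu_N,\nu_N)$, and its value $v_N$ lies between $\hat c^\flat(\nu_0)$ and $\hat c^\sharp(\mu_0)$. By \eqref{gap}, one pair $\lambda>0$, $h=C\mathbf 1_{(0,s_0]}$ satisfies \eqref{env} for all $v$ in this range. By (a), all $\mu_N$ and $\nu_N$ are supported in one compact interval. Any limit point $(\mu,\nu,v)$ of $(\mu_N,\nu_N,v_N)$ satisfies $\hat c^\sharp(\mu)\le v\le\hat c^\flat(\nu)$. Since $\mu$ and $\nu$ are compactly supported, they form a solution.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}\label{s53}

Every nonconstant nondecreasing $\psi$ admits a sequence satisfying Assumption~\ref{Apsi}, for example its mollifications. So the argument below also proves that a critical pair exists. Uniqueness is Lemma~\ref{uniq}.

Both assumptions are preserved when the players are exchanged. By Assumption~\ref{Apsi}, the $\psi_n$ are uniformly bounded on compact sets, and $\psi_n(s_n)\to\psi(s)$ whenever $s_n\to s$ and $\psi$ is continuous at $s$.

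Put $G(s)=\int_s^\infty g$. By Assumption~\ref{Ag}, $G$ is a continuous probability density with $G(0)>0$. Let
\[
G_n(s)=\eps_n^{-1}G(s/\eps_n),\qquad g_n(s)=\eps_n^{-2}g(s/\eps_n),\qquad h_n(s)=\eps_n^{-2}h(s/\eps_n).
\]
Then $g_n=-G_n'$ and $M(h_n)=M(h)$. Since $s^2h(s)\to0$ as $s\to\infty$, we have $h_n(\delta)\to0$ for each $\delta>0$.

\medskip\noindent\emph{Step 1. Solutions exist, and their supports are uniformly bounded.}
For $K>0$, let $\mu_0$ have the density $\rho(a)=K^{-2}\max\{K-|a-K|,0\}$, and put $W(b)=\int\psi(a-b)\rho(a)\,da$. Integration by parts gives
\[
\int\varphi_n(a-b)\,\mu_0(da)=\int\psi_n(a-b)\rho(a)\,da-\int G_n(a-b)\rho'(a)\,da.
\]
For fixed $b_0$, the first term on the right is at most $W(b_0)+o(1)$, uniformly in $b\ge b_0$. The last integral is always at least $-K^{-2}$. For $0\le b\le K/2$ it is at least $K^{-2}\bigl(\int_0^{K/2}G_n-\int_{K/2}^\infty G_n\bigr)$. Hence
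\[
\limsup_n\hat c_n^\sharp(\mu_0)\le\max\Bigl\{W(0)-K^{-2}\int_0^\infty G,\ \ W(K/2)+K^{-2}\Bigr\}.
\]
For a large $K$ the right side is less than $\psi(+\infty)$. This is trivial if $\psi(+\infty)=\infty$. Otherwise it follows from $W(0)\le\psi(+\infty)$ and from $W(K/2)\to\frac18\psi(-\infty)+\frac78\psi(+\infty)$ as $K\to\infty$. Symmetrically, Player II has a compactly supported strategy $\nu_0$ with $\liminf_n\hat c_n^\flat(\nu_0)>\psi(-\infty)$.

Consequently there are $\lambda,s_0>0$ such that, for large $n$,
\[
\psi_n\ge\hat c_n^\sharp(\mu_0)+\lambda\ \text{ on }[s_0,\infty),\qquad
\psi_n\le\hat c_n^\flat(\nu_0)-\lambda\ \text{ on }(-\infty,-s_0].
\]
Theorem~\ref{T1}(c) gives a solution. The values $v_n\in[\hat c_n^\flat(\nu_0),\hat c_n^\sharp(\mu_0)]$ are bounded. So \eqref{env} holds with $\lambda$ and $h_n+C\mathbf 1_{(0,s_0]}$, where $C$ does not depend on $n$. By Theorem~\ref{T1}(a), all $\mu_n$ and $\nu_n$ are supported in a fixed interval $[0,R_0]$.

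By compactness and Lemma~\ref{uniq}, it suffices to consider a subsequence along which $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly and $v_n\to v$, and to prove (i)--(iii) along it for some critical pair.

\medskip\noindent\emph{Step 2. The limits have bounded densities that satisfy differential inequalities.}
Put
\[
U_n(b)=\int\psi_n(a-b)\,\mu_n(da)-v_n,\qquad V_n(a)=v_n-\int\psi_n(a-b)\,\nu_n(db).
\]
The function $f_n(b)=\int G_n(a-b)\,\mu_n(da)$ is a $C^1$ probability density, and $f_n(b)\,db\to\mu$ weakly. Since $f_n'(b)=\int g_n(a-b)\,\mu_n(da)$, the optimality of $\mu_n$ means that
\begin{equation}\label{ineqn}
f_n'\ge U_n\quad\text{on }\R_+.
\end{equation}
On $[0,R_0+2]$ we have $U_n\ge-C$ for a constant $C>0$. Therefore $f_n(x)\le\int_x^{x+1}f_n+C\le1+C$ on $[0,R_0+1]$. For $0\le x\le y\le R_0$ and $0<\delta<1$, it follows that
\[
\mu_n([x,y])\int_{-\delta}^0G_n\le\int_x^{y+\delta}f_n\le(1+C)(y-x+\delta).
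\]
Let $n\to\infty$ and then $\delta\to0$. Since $\int_{-\infty}^0G>0$, we get $\limsup_n\mu_n(I)\le C'|I|$ for every interval $I\subset\R$, with a constant $C'$. Thus $\mu$ has a bounded density $f$. In particular, it has no atom at $0$. Symmetrically, $\nu$ has a bounded density $k$.

Since $\mu$ and $\nu$ have no atoms, $U_n$ and $V_n$ converge pointwise, and boundedly on compact sets, to the nonincreasing functions
\[
U(b)=\int\psi(a-b)f(a)\,da-v,\qquad V(a)=v-\int\psi(a-b)k(b)\,db.
\]
By Fubini's theorem, $U$ and $V$ are locally Lipschitz, and
\begin{gather}
U'(x)=-\int f(x+s)\,d\psi(s),\qquad V'(x)=-\int k(x-s)\,d\psi(s)\qquad\text{a.e.},\label{deriv}\\
\int Uk+\int Vf=0.\label{zero}
\end{gather}

By \eqref{ineqn} and its counterpart for Player II, $f'\ge U$ and $k'\ge V$ on $(0,\infty)$ in the sense of distributions. So we can choose versions of the densities with
\begin{equation}\label{repr}
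f(x)=\int_0^xU+\alpha([0,x)),\qquad k(x)=\int_0^xV+\beta([0,x)),\qquad x\ge0,
\end{equation}
where $\alpha$ and $\beta$ are nonnegative locally finite measures on $\R_+$. These versions are nonnegative and left continuous, jump only upward, and vanish outside $(0,R_0]$. Hence the sets $\{f>0\}$ and $\{k>0\}$ are open.

Let $\bar f$ and $\bar k$ be the averages of the one-sided limits. The product rule for functions of bounded variation gives $\int\bar k\,df+\int\bar f\,dk=0$. By \eqref{zero} and \eqref{repr}, this says that $\int\bar k\,d\alpha+\int\bar f\,d\beta=0$, so both terms vanish. Therefore
\begin{equation}\label{slack}
f'=U\ \text{on }\{k>0\},\qquad k'=V\ \text{on }\{f>0\},\qquad f\text{ and }k\text{ have no common jump}.
\end{equation}

\medskip\noindent\emph{Step 3. Identification of the limits.}
Let $I=(l,r)$ be a component of $\{f>0\}$, so that $f(l)=f(r)=0$. For $x\in I$, \eqref{repr} gives $0=f(r)\ge f(x)+(r-x)U(r)$. Thus $U(r)<0$.

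By \eqref{slack}, $k$ is concave on $I$, so it is either positive or identically zero on $I$. Suppose that it is zero. Then $V=0$ on $I$, and so $V\ge0$ on $[0,r]$. Since $k(r)=0$, \eqref{repr} forces $V=k=0$ on $[0,r]$. Hence $\int Vf\le0$ and $\int Uk\le U(r)<0$, contrary to \eqref{zero}. Thus $\{f>0\}\subset\{k>0\}$, and by symmetry the two sets are equal.

Suppose that $l>0$. Then $0=f(l)\ge lU(l)$, so $f'=U\le0$ on $I$. Since $f>0$ on $I$, the function $f$ jumps at $l$. The same argument applies to $k$, which contradicts \eqref{slack}. So there is only one component, and it has the form $(0,R)$. We have shown that
\begin{equation}\label{ode}
f'=U\ \text{ and }\ k'=V\ \text{ on }(0,R),\qquad f(R)=k(R)=0,\qquad U(R)<0,\quad V(R)<0.
\end{equation}

It remains to find the boundary values at $0$. By \eqref{ode}, $(Uk-Vf)'=U'k-V'f$ a.e.\ on $(0,R)$. By \eqref{deriv} and Fubini's theorem, this function has integral zero. Hence
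\[
U(0)k(0+)=V(0)f(0+).
\]
By \eqref{slack}, one of $f(0+)$ and $k(0+)$ is zero. If $k(0+)=0$, then $V(0)>0$, because $k>0$ and $k'\le V(0)$ on $(0,R)$. So $f(0+)=0$ as well. The other case is symmetric.

Thus $f$ and $k$ are continuous on $\R$, and so are the right sides of \eqref{deriv}. By \eqref{deriv} and \eqref{ode}, both $(R,f)$ and $(R,k(R-\cdot))$ are critical pairs for $\psi$. Lemma~\ref{uniq} gives $k(x)=f(R-x)$, which proves (i). Statement (iii) follows from $\int Uf=\int_0^Rf'f=0$.

\medskip\noindent\emph{Step 4. Convergence of the largest number.}
By (i), the lower limits of $\tp(\mu_n)$ and $\tp(\nu_n)$ are at least $R$. For the upper limits, put $m_n=(\mu_n+\nu_n)/2$ and $p_n=m_n((R,\infty))$. By (i), $p_n\to0$.

By \eqref{ode} and Assumption~\ref{Apsi}, there is $\eta>0$ such that $U_n\le-\eta$ and $V_n\le-\eta$ on $[R,\infty)$ for large $n$. Since $(\mu_n,\nu_n)$ is a solution,
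\[
U_n(b)=\int g_n(a-b)\,\mu_n(da)\quad\nu_n\text{-a.e.},\qquad
V_n(a)=-\int g_n(a-b)\,\nu_n(db)\quad\mu_n\text{-a.e.}
\]
Integrate these equalities over $(t,\infty)$ with respect to $\nu_n$ and $\mu_n$, and add them. For $t\ge R$, we obtain from \eqref{four} that
\[
2\eta\,m_n((t,\infty))\le\iint_{S_t}|g_n(a-b)|\,\mu_n(da)\,\nu_n(db)\le4J_{h_n}(m_n,t).
\]
Fix $\delta>0$, and let $t\ge R+\delta$. The pairs with $y\le R$ contribute at most $h_n(\delta)\,m_n((t,\infty))$ to $J_{h_n}(m_n,t)$. For large $n$ we have $h_n(\delta)\le\eta/4$, and then
\begin{equation}\label{tail}
\frac\eta4\,m_n((t,\infty))\le\iint_{R<y\le t<x}h_n(x-y)\,m_n(dx)\,m_n(dy),\qquad t\ge R+\delta.
\end{equation}

If $p_n=0$, then $\tp(m_n)\le R$. Otherwise condition $m_n$ on $(R,\infty)$, and let $\tilde m_n$ be the image of this conditional law under $x\mapsto\max\{x-R-\delta,0\}$. This map does not increase distances, and $h_n$ is nonincreasing. So \eqref{tail} implies
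\[
\tilde m_n((t,\infty))\le\frac{4p_n}\eta\,J_{h_n}(\tilde m_n,t),\qquad t\ge0.
\]
Taking $t=0$ shows that $\tilde m_n(\{0\})>0$. Lemma~\ref{key}, applied to $\tilde m_n$ and $4p_nh_n/\eta$, gives
\[
\tp(m_n)\le R+\delta+\pi\sqrt{8p_nM(h)/\eta}.
\]
Letting $n\to\infty$ and then $\delta\to0$ proves (ii).\qed

\begin{thebibliography}{99}

\bibitem{AG} G. Ashkenazi-Golan, J. Flesch, A. Predtetchinski, E. Solan, and O. N. Solan, Determinacy for Blackwell games with unbounded payoff functions, arXiv:2612.26434, 2026.

\bibitem{BDF} M. Burger, M. Di Francesco, and M. Franek, Stationary states of quadratic diffusion equations with long-range attraction, \emph{Commun. Math. Sci.} 11 (2013), 709--738.

\bibitem{EW} R. Evans and N. Wallach, Pfaffians and strategies for integer choice games, in \emph{Harmonic Analysis, Group Representations, Automorphic Forms and Invariant Theory}, World Scientific, 2007.

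\bibitem{FKZ} E. A. Feinberg, P. O. Kasyanov, and M. Z. Zgurovsky, Solutions for zero-sum two-player games with noncompact decision sets and unbounded payoffs, arXiv:1704.04564.

\bibitem{HL} G. A. Heuer and U. Leopold-Wildburger, \emph{Balanced Silverman Games on General Discrete Sets}, Springer, 1991.

\bibitem{Hol} R. Holzman, The minimax property in infinite two-person win-lose games, \emph{Math. Oper. Res.} 50 (2025), 2287--2300.

\bibitem{Kar} S. Karlin, \emph{Mathematical Methods and Theory in Games, Programming, and Economics}, Vol.~II, Addison-Wesley, 1959.

\bibitem{KN} S. Karlin and A. Novikoff, Generalized convex inequalities, \emph{Pacific J. Math.} 13 (1963), 1251--1279.

\bibitem{Men} N. S. Mendelsohn, A psychological game, \emph{Amer. Math. Monthly} 53 (1946), 86--88.

\bibitem{Mye} R. B. Myerson, Optimal auction design, \emph{Math. Oper. Res.} 6 (1981), 58--73.

\bibitem{Shi} M. Shiffman, Games of timing, in \emph{Contributions to the Theory of Games}, Vol.~II, Princeton University Press, 1953.

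\bibitem{Ske} J. G. Skellam, Random dispersal in theoretical populations, \emph{Biometrika} 38 (1951), 196--218.

\end{thebibliography}
\end{document}
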